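# Collaborative Bandits with Intermittent Agents, a Dishonest Majority and an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In competitive collaborative learning, an unknown coalition of honest agents tries to share the exploration of an adversarial bandit problem while all other agents may lie. Awerbuch and Kleinberg proved polylogarithmic convergence time when every agent acts in every round, and left the asynchronous case open. We study that case against an adversary that adapts the losses to past play.

Suppose there are $m$ arms and $T$ rounds, the coalition has $rh$ members, and each round has at most $s$ active agents, of whom $h$ are members. For arbitrary schedules fixed in advance, we show that the minimax coalition regret is
$$\widetilde\Theta\Big(h\min\Big\{T,\sqrt{rT\min\{m,(m+s)/h\}}\Big\}\Big).$$
The upper bound uses a new protocol, RELAY (REferral Learning with Asynchronous plaYers). It also gives the optimal $\sqrt T$ rate in the original synchronous model. We then let the adversary choose the schedule adaptively as well. Polylogarithmic convergence remains possible whenever active members form a constant fraction of the population.

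## 1 Introduction

Competitive collaborative learning [1] is a bandit problem with $n$ agents, $m$ arms and a public message board. An unknown coalition $S$ of agents follows the protocol, and its members have the same expected losses $\ell_t\in[0,1]^m$ in round $t$. The other agents, whom we call outsiders, may form a large majority and may post anything. If $A_t$ is the set of agents active in round $t$ and agent $i$ pulls arm $a_{i,t}$, the goal is to minimize
$$\mathrm{Reg}_T:=\max_{a\in[m]}\ \mathbb E\sum_{t=1}^T\sum_{i\in S\cap A_t}\big(\ell_t(a_{i,t})-\ell_t(a)\big).\tag{1}$$

An agent working alone has regret of order $\sqrt{mT}$ [2], so it needs about $m$ rounds to learn. Awerbuch and Kleinberg [1] reduce this to polylogarithmically many rounds when everyone is always active, $m=O(n)$ and $|S|=\Omega(n)$. Their regret bound grows polynomially faster than $\sqrt T$. Cesa-Bianchi et al. [3, footnote 1] suggested that dishonest agents and agent-specific losses account for this slower rate.

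**Intermittent Participation.** Users of a recommendation or reputation system come and go, and this extension is left open in [1]. It breaks the usual argument for following a peer. A peer with low regret on its own rounds may be a poor guide on the rounds it shares with someone else. Its replacement cannot simply inherit its conclusions, because the replacement does not know whether the peer was honest.

**Proposed Model.** We allow arbitrary active sets and keep the losses adaptive. We consider both schedules fixed in advance and schedules that react to the protocol. This raises two questions. (1) How much exploration can the members share when only some of them are present at a time? (2) Can they share any when the adversary can remove exactly those members on whom the others rely?

**RELAY and Our Contributions.** In RELAY, an agent either pulls an arm or refers the decision to another active agent. The referral probabilities are set by one public pool of bettors, each holding a guess about which agents are honest. No report, true or false, changes the total wealth of the pool. The coalition therefore pays once for identifying a good guess, however many agents act on it.

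For the first question, suppose $h$ of the $rh$ members are active in each round, among at most $s$ active agents. Theorems 1 and 2 show that, up to logarithmic factors, the minimax regret is
$$h\min\big\{T,\sqrt{rK_*T}\big\},\qquad K_*:=\min\Big\{m,\frac{m+s}{h}\Big\}.\tag{2}$$
An average member is active for $T/r$ rounds, and (2) gives it the regret of a $K_*$-armed bandit over those rounds.

For the second question, suppose at least $\alpha n$ members are active in every round. Theorem 3 shows that the regret per pull falls below $\varepsilon$ within $(1+m/n)\,\mathrm{poly}(\log(mn),1/\alpha,1/\varepsilon)$ rounds, even if the schedule is adaptive.

**Scope of the Guarantees.** The protocol uses public random bits, and its running time is exponential in $r$. For adaptive schedules we prove regret of order $T^{6/7}$, which we do not claim to be optimal.

## 2 Problem Setting and Related Works

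We assume $m\ge2$. The coalition $S\subseteq[n]$ is fixed before play and is known only to the adversary. Round $t$ has three stages.

1. The adversary, having seen all earlier pulls, messages and coins, announces $A_t$ and privately fixes $\ell_t\in[0,1]^m$.
2. Each active member $i$ pulls an arm $a_{i,t}$ and observes a loss $y_{i,t}\in[0,1]$.
3. Active agents post authenticated messages. The adversary writes the outsiders' messages after reading those of the members.

Fresh public random bits are available before the first round and between rounds. No trusted party observes any loss.

**Cooperative Nonstochastic Bandits.** Regret of order $\sqrt T$ is known for agents who trust each other, both on average [3] and individually [4]. Asynchronous activation of trusted agents with full information is studied in [5]. These methods pool observations, which a dishonest majority can corrupt.

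**Dishonest Agents.** The closest work is [1], from which we take the model and the idea of choosing an arm by a random walk of referrals. Asynchronous search for good objects among untrusted peers is studied in [6]. Dynamic regret for honest players with identical valuations is studied in [7]. For stochastic linear bandits, [8] gives near-optimal bounds when the adversarial agents are a minority.

**Latent Clusters and Meta-Learning.** Pal et al. [9] obtain regret $\widetilde O(\sqrt{(m+n)N})$ over $N$ pulls for stochastic rewards, a few clusters and uniformly random arrivals, under incoherence conditions. Azizi et al. [10] transfer information between successive tasks that share a few good arms. In both works, exploration is shared between users who act at different times. Theorem 2 shows that adaptive losses remove this benefit in the worst case.

**Tools.** Our bettors are specialists [11] with time-selection functions [12]. They use the linear update of [13] and implicit exploration [14]. Limiting an attacker's influence through betting appears in [15]. Networks whose nodes are random committees appear in [16], and our duplication of poorly served arms follows the reweighting method of [17].

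## 3 RELAY and Regret Analysis

We first describe the protocol for a general assignment of agents to tasks, and then analyze it for fixed schedules. Throughout, $\Lambda:=\lceil C_0\ln(2mnT)\rceil$ for a sufficiently large absolute constant $C_0$. The symbols $C$ and $c_0$ denote positive absolute constants.

### 3.1 RELAY

The parameters are a learning rate $\eta>0$, an integer $u\ge1$ and a network size $D=2^d$.

**The network.** The nodes are the binary strings of length $d$. Node $b_1\cdots b_d$ has two successors, $b_2\cdots b_d0$ and $b_2\cdots b_d1$. The *path* from $x$ to $x'$ is the sequence $x=v_0,v_1,\dots,v_d=x'$ obtained by shifting in the bits of $x'$ one at a time.

Before each round, a public *staffing rule* gives every node a *roster* of agents and a *shelf* of arms. It also gives every agent a set of *entry nodes*. The *menu* $M_t(i)$ of an active agent $i$ contains:

- arm 1;
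- the active agents on the rosters of its entry nodes;
- for each node whose roster contains $i$, the arms on that node's shelf and the active agents on the rosters of its successors.

**Routes.** A route is a tuple $(I,G,\kappa,x,x',U,a)$. Here $I$ is an interval of rounds, $G$ and $U$ are sets of at most $u$ agents, $\kappa\in[n]$, $x$ and $x'$ are nodes, and $a$ is an arm. Let $v_0,\dots,v_d$ be the path from $x$ to $x'$. The route is *open* in round $t\in I$ if all of the following hold:

- $G\cap A_t$ has a $\kappa$-th smallest element $i_t$, and $x$ is an entry node of $i_t$;
- for each $l$, the roster of $v_l$ contains an agent of $U\cap A_t$, the smallest of whom we call $j_l$;
- arm $a$ is on the shelf of $x'$.

An open route *serves* agent $i_t$ and defines a chain
$$i_t\to j_0\to j_1\to\dots\to j_d\to a.\tag{3}$$
Each of its $d+2$ links goes from an agent to an item on that agent's menu.

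We create one *specialist* for each route and link position. It bets on its link when the route is open and abstains otherwise. Let $\Theta$ be the set of specialists. Each starts with wealth 1.

**One round.**

1. For each $j\in A_t$ and $c\in M_t(j)$, let $p_{j,t}(c)$ be proportional to the total wealth of the specialists betting on $j\to c$. If nobody bets at $j$, let $p_{j,t}$ be uniform on the menu.
2. The *walk* from an item moves from each agent $j$ according to $p_{j,t}$ until it reaches an arm. Its outcome is that arm, or arm 1 if it never reaches one. The law of the outcome can be computed by linear algebra.
3. Each active member $i$ draws $c_{i,t}\sim p_{i,t}$. It pulls an arm drawn from the outcome law of the walk from $c_{i,t}$, and posts $(c_{i,t},y_{i,t})$. A missing or malformed post is read as arm 1 with loss 0.
4. The wealth of each specialist betting on $j\to c$ is multiplied by
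$$\phi_t(j,c):=1+\eta\,y_{j,t}\,\frac{p_{j,t}(c_{j,t})-\mathbf 1\{c=c_{j,t}\}}{p_{j,t}(c_{j,t})+\eta}.\tag{4}$$

**On the influence of outsiders.** A post by $j$ only moves wealth among the specialists betting at $j$. It cannot create wealth, and it cannot take any from a specialist that bets only at members. Outsiders can make a referral harmful, but the members who follow that referral observe its loss themselves.

### 3.2 Regret Analysis

**Assumption 1** (Consistency). For each active member $i$, the conditional mean of $y_{i,t}$ is $\ell_t(a_{i,t})$. The conditioning is on the history through stage 1 of round $t$ and on the draws $i$ makes to choose its arm.

**Assumption 2** (Fixed Schedule). The sets $A_1,\dots,A_T$ are fixed before play. There are positive integers $h,\bar h,r,s\le n$ with $|S|\le rh$ and, for all $t$,
$$h\le|S\cap A_t|\le\bar h,\qquad |A_t|\le s.$$

The protocol knows $h$, $r$ and $s$, but not the schedule. We use the following *static staffing rule*.

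- Let $D$ be the least power of two that is at least $h$, and divide the arms evenly among the shelves.
- Put each agent on each roster independently with probability $\min\{1,\Lambda/h\}$.
- Give every agent the all-zero string as its only entry node.

**Theorem 1** (Regret). *Under Assumptions 1 and 2, run RELAY with static staffing, $u=4\Lambda^2r$ and $\eta=\Lambda\sqrt{rh/((m+s)T)}$. Then*
$$\mathrm{Reg}_T\le C\Lambda^4\,\bar h\sqrt{\frac{r(m+s)T}{h}}.$$
*Moreover, each member has expected regret at most $C\Lambda^4\sqrt{r(m+s)T/h}$ against every arm on its own active rounds.*

**Theorem 2** (Lower Bound). *Let $s\ge2h$, $n\ge rs$ and $T\ge r$. For every protocol there is an instance satisfying Assumptions 1 and 2, with $\bar h=h$, on which*
$$\mathrm{Reg}_T\ge c_0\,h\min\big\{T,\sqrt{rK_*T}\big\}.$$

The proofs are in Appendices A and B.

**The effective number of arms $K_*$.** Let $\bar h=h$. The regret is always at most $hT$. If each member runs Exp3 [2] alone, Cauchy–Schwarz bounds the total regret by $O(h\sqrt{rmT\ln m})$. Taking the best of these bounds and Theorem 1 gives (2) throughout the range of Theorem 2. In $K_*$, an active outsider costs as much as an extra arm. The work is divided only among the $h$ members who are present together.

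**The turnover factor $r$.** If $S$ were known, its active members could pool their observations and obtain regret $\widetilde O(h\sqrt{(1+m/h)T})$ as in [3], whatever the value of $r$. The factor $\sqrt r$ is thus a cost of not knowing whom to trust. The first construction in Appendix B shows that it persists even when members have identical realized losses.

**Comparison with the synchronous model.** If everyone is always active, take $r=1$, $s=n$ and $h=|S|$. Each member then has regret $\widetilde O(\sqrt{(m+n)T/|S|})$. For $|S|=\Omega(n)$ this matches the trusted rate of [3] up to logarithms. Dishonest agents therefore do not force a worse exponent of $T$.

## 4 Adaptive Participation

Static staffing fails against an adaptive schedule, since the adversary can deactivate the few members on one roster. The outsiders on that roster stay active, so the node still appears to be staffed. Drawing new rosters in every round does not help either, because no small set $U$ would then keep a route open.

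**Assumption 3** (Adaptive Schedule). The adversary chooses $A_t$ in stage 1 of round $t$, subject to $|S\cap A_t|\ge\alpha n$ for a known $\alpha\in[1/n,1]$.

Our remedy is to make repeated attacks visible. To disable a node many times, the adversary must keep all its earlier honest recruits away. Many of those recruits then lie in a small set that can be computed from the schedule alone. This can happen at only a few nodes, and we duplicate the arms that those nodes cut off.

Let $\beta:=1+m/n$. We assume $T\ge\beta$, since otherwise the bound below is trivial. Set
$$q:=\lfloor(T/\beta)^{1/7}\rfloor,\quad L:=\lceil15/\alpha\rceil,\quad k:=\lceil4L\Lambda/\alpha\rceil,\quad F:=nq+\Lambda.$$
Let $D$ be the least power of two that is at least $2m+4qF\Lambda$. Divide the nodes evenly among the agents as entry nodes. Split time into $q$ *epochs* of $q$ nonempty *blocks* each, with blocks of length at most $\tau:=\lceil T/q^2\rceil$. Each arm starts with multiplicity $\nu(a)=1$.

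The *adaptive staffing rule* runs each epoch as follows.

1. Empty all rosters and shelves. Place each arm $a$ on $\lceil\nu(a)\rceil$ shelves, with at most one arm per shelf. If the copies do not fit, leave the shelves empty.
2. After block $j$, choose one of its rounds uniformly at random and let $P_j$ be that round's active set. Then draw for each node a *cohort* of $k$ independent uniform agents, and add them to its roster.
3. At the end of the epoch, consider the sets $X=P_j\setminus\bigcup_{j'\in J}P_{j'}$, where $j\in[q]$, $J\subseteq[q]$ and $|J|<L$. *Flag* a node if some such $X$ has $|X|\le n/L$ and contains at least $\alpha k/2$ of the $k$ entries of the node's $j$-th cohort.
4. Call agent $i$ *connected* to arm $a$ if the path from one of its entry nodes to some node holding $a$ has no flagged node. Let $g(a)$ be the fraction of agents not connected to $a$. Multiply $\nu(a)$ by $1+g(a)$.

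None of these steps uses $S$.

**Theorem 3** (Regret under Adaptive Participation). *Under Assumptions 1 and 3, run RELAY with adaptive staffing, $u=\Lambda Lk$ and $\eta=\sqrt{\alpha/(\beta q^3T)}$. Then*
$$\mathrm{Reg}_T\le C\Lambda^5\alpha^{-7/2}\,n\,(1+m/n)^{1/7}\,T^{6/7}.$$

The proof is in Appendix C. The members make at least $\alpha nT$ pulls. For constant $\alpha$ and $m=O(n)$, their regret per pull is therefore below any fixed $\varepsilon$ once the horizon exceeds a polylogarithmic function of $n$.

## 5 Concluding Remarks

We determined, up to logarithms, the minimax regret of asynchronous competitive collaborative learning with adaptive losses and a fixed schedule. The benefit of collaboration is governed by the number of members who are active together. We also showed that polylogarithmic convergence survives adaptive scheduling when active members form a constant fraction of the population.

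Two questions remain. We do not know whether $\sqrt T$ regret, with polylogarithmic overhead, is possible under Assumption 3. We also do not know whether (2) can be attained in polynomial time when $r$ is large.

## A Proof of Theorem 1

### A.1 Definitions and preliminaries

Under both staffing rules, $D$ is bounded by a fixed polynomial in $m,n,T,\Lambda$. Counting routes and link positions gives
$$|\Theta|\le T^2(n+1)^{2u}\,nD^2m\,(d+2).$$
We take $C_0$ large enough that
$$d+2\le\Lambda,\qquad eD\le e^{\Lambda},\qquad |\Theta|+1\le e^{u\Lambda}.$$
Our good events each exclude polynomially many failures of probability at most $e^{-\Lambda}$. For large $C_0$ their total probability is at most $1/(2nT)$, so they add at most 1 to the regret.

For a sum $Y$ of independent indicators we use the Chernoff bounds
$$\Pr(Y\ge x)\le(e\mu/x)^x\quad\text{if }\mathbb EY\le\mu\le x,\qquad \Pr(Y<\mu/2)\le e^{-\mu/8}\quad\text{if }\mathbb EY\ge\mu.\tag{5}$$
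In particular, $\Pr(Y\ge4\mu)\le e^{-\mu}$ if $\mathbb EY\le\mu$.

Let $\mathbb E_t$ denote expectation given the history through stage 1 of round $t$. Let $z_t(c)$ be the expected value of $\ell_t$ at the outcome of the walk from $c$. By the Markov property,
$$z_t(a)=\ell_t(a)\ \text{ for arms }a,\qquad z_t(j)=\sum_c p_{j,t}(c)\,z_t(c)\ \text{ for }j\in A_t.\tag{6}$$
For an active member $i$, we have $\mathbb E_t[\ell_t(a_{i,t})]=z_t(i)$. Assumption 1 gives $\mathbb E_t[y_{i,t}\mid c_{i,t}=c]=z_t(c)$.

**Lemma A.1** (Wealth is conserved). *Whatever the agents post, every specialist has positive wealth and the total wealth is $|\Theta|$.*

*Proof.* We use induction on the rounds. If a specialist with positive wealth bets on $j\to c$, then $p_{j,t}(c)>0$. By (4),
$$\phi_t(j,c)\ge1-\frac{\eta}{p_{j,t}(c)+\eta}>0.$$
The total wealth of the specialists betting at $j$ is multiplied by $\sum_cp_{j,t}(c)\phi_t(j,c)$. This equals 1, because $\sum_cp_{j,t}(c)\big(p_{j,t}(c_{j,t})-\mathbf 1\{c=c_{j,t}\}\big)=0$. ∎

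### A.2 One-step bound

**Lemma A.2** (One step). *If $j\in S$ and some specialist bets on $j\to c$ in round $t$, then*
$$\mathbb E_t\big[1/\phi_t(j,c)\big]\le\exp\big(-\eta(z_t(j)-z_t(c))+\eta^2|M_t(j)|\big).$$

We defer the proof to Section A.3. The next lemma holds for both staffing rules.

**Lemma A.3** (Regret along a route). *Let $K$ be the largest menu size during the run. There is a random variable $B\ge0$ with $\mathbb EB\le2u\Lambda$ such that, simultaneously for all routes with $G\cup U\subseteq S$,*
$$\sum_{t\in O}\big(z_t(i_t)-\ell_t(a)\big)\le\Lambda\Big(\frac B\eta+\eta K|O|\Big),$$
*where $O$ is the set of rounds in which the route is open.*

*Proof.* For a specialist $\theta$, let $j_t\to c_t$ denote its bet in round $t$. Define
$$Z_\theta:=\prod_t\frac{\exp\big(\eta(z_t(j_t)-z_t(c_t))-\eta^2|M_t(j_t)|\big)}{\phi_t(j_t,c_t)},$$
where the product is over the rounds in which $\theta$ bets and $j_t\in S$. The bet is determined by the end of stage 1, so Lemma A.2 gives $\mathbb EZ_\theta\le1$. Put
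$$B:=\ln|\Theta|+\ln\Big(1+\sum_\theta Z_\theta\Big).$$
Jensen's inequality gives $\mathbb EB\le2u\Lambda$.

If $G\cup U\subseteq S$, each specialist $\theta$ of the route bets only at members. The product of the denominators in $Z_\theta$ is then its final wealth, which is at most $|\Theta|$ by Lemma A.1. Taking logarithms,
$$\sum_{t\in O}\big(z_t(j_t)-z_t(c_t)\big)\le B/\eta+\eta K|O|.$$
Add this inequality over the $d+2\le\Lambda$ specialists of the route. In each round the terms telescope along (3) to $z_t(i_t)-\ell_t(a)$. ∎

*Proof of Theorem 1.* The rosters are independent of $S$ and of the schedule. A roster misses $S\cap A_t$ with probability at most $e^{-\Lambda}$. Together with (5), this gives a good event on which, for all nodes, rounds and agents:

- each roster meets $S\cap A_t$;
- each roster has at most $4\Lambda s/h$ active agents and at most $4\Lambda r$ members;
- each agent is on at most $8\Lambda$ rosters.

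On this event,
$$K\le1+\frac{4\Lambda s}h+8\Lambda\Big(\frac{8\Lambda s}h+\frac mh+1\Big)\le C\Lambda^2\,\frac{m+s}h.$$

Fix an arm $a$. Let $x$ be the all-zero node and let $x'$ be the node holding $a$. Let $U$ be the set of members on the rosters along the path from $x$ to $x'$. Then $|U|\le4\Lambda r(d+1)\le u$. For any $G\subseteq S$ with $|G|\le u$, the route $([T],G,\kappa,x,x',U,a)$ is open exactly when $|G\cap A_t|\ge\kappa$.

Taking $G=\{i\}$ and $\kappa=1$, Lemma A.3 bounds the expected regret of member $i$ by
$$\frac{8\Lambda^4r}{\eta}+C\Lambda^3\eta\,\frac{(m+s)T}h+1.$$
Substituting $\eta$ proves the individual bound.

Summing that bound over $S$ would lose a factor of $r$, so we let members share routes. Assign each member independently and uniformly to one of $h$ groups. By (5), with positive probability every group $G$ satisfies
$$|G|\le4\Lambda r\le u\qquad\text{and}\qquad|G\cap A_t|\le4\Lambda\bar h/h\ \text{ for all }t.$$
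Fix such a partition, which is used only in the analysis. Take the route above for each group $G$ and each $\kappa\le\min\{n,4\Lambda\bar h/h\}$.

There are at most $4\Lambda\bar h$ such routes. Each pair $(i,t)$ with $i\in S\cap A_t$ is served by exactly one of them, and there are at most $\bar hT$ such pairs. Lemma A.3 gives
$$\mathrm{Reg}_T\le\frac{32\Lambda^5\bar h\,r}{\eta}+C\Lambda^3\eta\,\frac{m+s}h\,\bar hT+1.$$
Substituting $\eta$ completes the proof. ∎

The outsiders' schedule was used only to bound the number of active agents on a roster. If outsiders choose their activity adaptively, the theorem still holds with $s=n$, by bounding the size of the whole roster instead.

### A.3 Proof of Lemma A.2

We drop the subscripts $j,t$ from $p$ and $y$. If agent $j$ draws $c$, then
$$\frac1\phi=1+\frac{\eta y(1-p(c))}{p(c)+\eta-\eta y(1-p(c))}\le1+\frac{\eta y(1-p(c))}{p(c)}.$$
If it draws $c'\ne c$, then $\phi=1+\eta\,y\,p(c')/(p(c')+\eta)$. Since $1/(1+x)\le1-x+x^2$ for $x\ge0$,
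$$\frac1\phi\le1-\eta y+\frac{\eta^2}{p(c')+\eta}+\eta^2.$$
Averaging over the draw and the observed loss,
$$\mathbb E_t[1/\phi]\le1+\eta(1-p(c))z_t(c)-\eta\sum_{c'\ne c}p(c')z_t(c')+\eta^2(|M_t(j)|-1)+\eta^2.$$
By (6), the right side equals $1-\eta(z_t(j)-z_t(c))+\eta^2|M_t(j)|$. The lemma follows from $1+x\le e^x$. ∎

## B Proof of Theorem 2

Use $r$ phases of length $\tau=\lfloor T/r\rfloor$, each with its own disjoint set of at most $s$ active agents. Leftover rounds keep the agents of the last phase and have zero losses.

In both constructions, each outsider runs the protocol truthfully on losses simulated for it. We draw the instance and a comparator arm $a^*$ at random before play, in such a way that the transcript is independent of $a^*$. A lower bound on the expected regret against $a^*$ then holds for some fixed instance.

### B.1 The cost of the arms

Let $K_1:=\max\{1,m/h\}$ and $b:=\lceil2\sqrt{\tau/K_1}\rceil$. Each phase has two groups of $h$ agents. Each pair of a group and an arm has a tape of $\tau$ independent uniform signs.

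In each round, the loss of arm $a$ for everyone in a group is $(1-\xi(a))/2$, where $\xi(a)$ is the first unread sign on that group's tape for $a$. The sign becomes read if someone in the group pulls $a$. These losses depend only on the tapes and on earlier pulls.

Draw $a^*$ uniformly from $[m]$. For group $g\in\{1,2\}$, let $W_g$ be the partial sum of its tape for $a^*$, stopped on first reaching $\pm b$ or at the end of the tape. Exactly one of the two groups joins $S$. Given the tapes and $a^*$, group $g$ is chosen with probability
$$\omega_g:=\frac12+\frac{W_g-W_{3-g}}{4b}\in[0,1].$$

Consider an agent in group $g$ that pulls arm $a$ in some round. Its expected contribution to the coalition regret is $\mathbb E[\omega_g(\xi(a^*)-\xi(a))/2]$. Condition on $a^*$, the transcript so far and the current pulls. The unread signs are still independent and uniform.

Let $\mathcal E$ be the event that the partial sums read so far from group $g$'s tape for $a^*$ have not reached $\pm b$. The stopped sum is a martingale, so the conditional mean of $\omega_g\xi(a^*)$ is $\mathbf 1\{\mathcal E\}/(4b)$. For $a\ne a^*$, the conditional mean of $\omega_g\xi(a)$ is zero. The contribution is therefore
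$$\frac1{8b}\Pr(a\ne a^*\text{ and }\mathcal E).$$

The transcript is independent of $a^*$, so $\Pr(a=a^*)=1/m\le1/2$. A group reads at most $\min\{h,m\}$ signs per round. It therefore reads at most $\tau/K_1$ signs of its tape for $a^*$ in expectation. Doob's inequality gives $\Pr(\mathcal E^c)\le\tau/(K_1b^2)\le1/4$.

Each contribution is thus at least $1/(32b)$. Summing over the $2h$ agents, the $\tau$ rounds and the $r$ phases gives expected regret at least
$$\frac{rh\tau}{16b}\ge\frac{rh}{48}\min\{\tau,\sqrt{K_1\tau}\}.\tag{7}$$

### B.2 The cost of the outsiders

If $s<202h$, then $K_*\le203K_1$ and (7) suffices. Otherwise put
$$K_2:=\min\{m,\lfloor s/(101h)\rfloor\}\ge2,\qquad\epsilon:=\tfrac18\min\{1,\sqrt{K_2/\tau}\}.$$

Each phase has $h$ dummy agents with zero losses, and $100hK_2$ agents with independent uniform *types* in $[K_2]$. A typed agent has independent Bernoulli losses. Their mean is $1/2-\epsilon$ on the arm equal to its type, $1/2$ on the other arms of $[K_2]$, and 1 on all remaining arms.

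Draw $a^*$ uniformly from $[K_2]$. If a phase has at least $h$ agents of type $a^*$, a uniformly random $h$ of them join $S$. Otherwise the dummies of that phase join $S$.

We use the following bound from [2, Appendix A]. Suppose one of $K_2$ fair Bernoulli arms, chosen uniformly, is given an advantage $\epsilon$. Then any algorithm pulls that arm at most
$$\frac{\tau}{K_2}+\frac\tau2\sqrt{-\frac{\tau}{K_2}\ln(1-4\epsilon^2)}$$
times in expectation over $\tau$ rounds. For our $\epsilon$ this is at most $0.68\tau$.

The bound applies to each typed agent $i$, because the other agents' types and loss tables are independent of its own and can be simulated. Hence the number $N_i$ of rounds in which $i$ does not pull its type satisfies $\mathbb EN_i\ge0.32\tau$.

Let $X_i$ be the number of agents in the phase with the same type as $i$. Its mean lies in $[100h,100h+1]$ and its variance is at most $100h$. By Chebyshev's inequality, $h\le X_i\le200h$ except with probability at most $0.02$. Therefore
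$$\mathbb E\big[N_i\mathbf 1\{h\le X_i\le200h\}\big]\ge0.3\tau.$$

On this event, given the types and the transcript, $i$ belongs to $S$ with probability $h/(K_2X_i)\ge1/(200K_2)$. If it does, its regret is at least $\epsilon N_i$. No member has negative regret. The expected coalition regret is therefore at least
$$r\cdot100hK_2\cdot\frac{0.3\,\epsilon\tau}{200K_2}\ge\frac{rh}{60}\min\{\tau,\sqrt{K_2\tau}\}.\tag{8}$$
Since $K_*\le C\max\{K_1,K_2\}$ and $\tau\ge T/(2r)$, the larger of (7) and (8) proves the theorem. ∎

## C Proof of Theorem 3

### C.1 Flagged and unflagged nodes

**Lemma C.1** (Few nodes are flagged). *In each epoch, fewer than $F$ nodes are flagged, except with probability $e^{-\Lambda}$.*

*Proof.* First fix an arbitrary sequence $P_1,\dots,P_q$ of subsets of $[n]$. There are at most $(q+1)^L\le e^{L\Lambda}$ pairs $(j,J)$ in the flagging rule. By (5), a fixed set of at most $n/L$ agents contains at least $\alpha k/2$ entries of a given cohort with probability at most
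$$\Big(\frac{2e}{\alpha L}\Big)^{\alpha k/2}\le e^{-\alpha k/2}\le e^{-2L\Lambda}.$$
Each node is therefore flagged with probability at most $e^{-\Lambda}\le1/(eD)$, independently of the other nodes. The probability that at least $F$ nodes are flagged is at most $D^F(eD)^{-F}=e^{-F}$.

A union bound over all $2^{nq}$ sequences gives failure probability at most $e^{-\Lambda}$. This covers the sequence that the adaptive adversary actually produces. ∎

The following objects are used only in the analysis. Fix an epoch and a node $v$, and start with $U_v=\emptyset$.

- A round $t$ is a *gap* for $v$ if the current set $U_v$ is disjoint from $A_t$.
- Block $j$ is a *miss* for $v$ if the round sampled from it is a gap.
- After a miss in block $j$, add to $U_v$ the entries of the $j$-th cohort of $v$ that lie in $S\cap P_j$.

At all times, $U_v$ consists of members on the roster of $v$.

**Lemma C.2** (Unflagged nodes are reliable). *Except with probability $(q+1)e^{-\Lambda}$, either $v$ is flagged, or $|U_v|\le Lk$ and $v$ has at most $2(L+\Lambda)\tau$ gaps in the epoch.*

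*Proof.* The $j$-th cohort is drawn after $P_j$ is determined, and $|S\cap P_j|\ge\alpha n$. By (5), it has at least $\alpha k/2$ entries in $S\cap P_j$, except with probability $e^{-\alpha k/8}\le e^{-\Lambda}$. Assume this holds for every $j$.

Suppose $v$ has misses $j_1<\dots<j_L$. The sets
$$X_l:=P_{j_l}\setminus\bigcup_{l'>l}P_{j_{l'}},\qquad l=1,\dots,L,$$
are disjoint, so some $X_l$ has at most $n/L$ elements. The entries added to $U_v$ after block $j_l$ lie in $P_{j_l}$. They lie in no later $P_{j_{l'}}$, because those are the active sets of gaps. Thus $X_l$ contains at least $\alpha k/2$ entries of cohort $j_l$, and $v$ is flagged. An unflagged node therefore has fewer than $L$ misses, and $|U_v|\le Lk$.

Let $\gamma_j$ be the fraction of rounds in block $j$ that are gaps, and let $f_j$ indicate a miss. The round is sampled after the block ends. Given the history to that point, $f_j$ is therefore Bernoulli with mean $\gamma_j$, and the conditional mean of $e^{\gamma_j/2-f_j}$ is
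$$e^{\gamma_j/2}\big(1-(1-e^{-1})\gamma_j\big)\le1.$$
By Markov's inequality, $\sum_j\gamma_j\le2(\sum_jf_j+\Lambda)$ except with probability $e^{-\Lambda}$. Multiplying by $\tau$ bounds the number of gaps. ∎

### C.2 Arms are rarely cut off

**Lemma C.3** (Reweighting). *Suppose fewer than $F$ nodes are flagged in every epoch. Then the copies always fit on the shelves. Moreover, for every arm $a$, the sum of $g(a)$ over the epochs is at most $\Lambda$.*

*Proof.* For each position $l$, each node is the $l$-th node of exactly $D$ of the $D^2$ paths. So at most $F(d+1)D$ paths contain a flagged node.

Each agent has at least $\lfloor D/n\rfloor\ge D/(2n)$ entry nodes. Hence each node holding $a$ is the endpoint of at least $g(a)D/2$ paths that contain a flagged node. In an epoch where the copies fit, this gives
$$\sum_a\nu(a)g(a)\le2F(d+1)\le2F\Lambda.$$
The left side is the increase in $\sum_a\nu(a)$ at the end of the epoch.

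By induction, $\sum_a\nu(a)\le m+2qF\Lambda\le D/2$ throughout. Since $\lceil\nu(a)\rceil\le2\nu(a)$, the copies always fit.

Finally, the product of $1+g(a)$ over the epochs is the final value of $\nu(a)$, which is at most $D$. Since $g\le\log_2(1+g)$ on $[0,1]$, the sum of $g(a)$ is at most $d\le\Lambda$. ∎

### C.3 Combining the bounds

By (5), an agent appears at most $4Dqk/n$ times in the cohorts of an epoch, except with probability $e^{-\Lambda}$. We work on the good event where this bound and the conclusions of Lemmas C.1 and C.2 hold for all agents, nodes and epochs.

Each roster has at most $qk$ agents, and $D/n\le16\beta q^2\Lambda^2$. Therefore
$$K\le1+\frac{2D}n\,qk+\frac{4Dqk}n(2qk+1)\le C\beta q^4\Lambda^4\alpha^{-4}.$$
Also $\mathbb EB\le2u\Lambda\le C\Lambda^3\alpha^{-3}$.

Fix an arm $a$, a member $i$ and an epoch $I$. Suppose $i$ is connected to $a$ in this epoch, through an unflagged path from $x$ to $x'$. Let $U$ be the union of the final sets $U_v$ along this path. Then $U\subseteq S$ and $|U|\le(d+1)Lk\le u$.

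The route $(I,\{i\},1,x,x',U,a)$ is open in every round of $I$ in which $i$ is active and no node of the path has a gap. This route is chosen in hindsight, which Lemma A.3 permits because it holds for all routes simultaneously. Hence
$$\sum_{t\in I:\ i\in A_t}\big(z_t(i)-\ell_t(a)\big)\le\Lambda\Big(\frac B\eta+\eta Kq\tau\Big)+2\Lambda(L+\Lambda)\tau.$$

If $i$ is not connected to $a$, the same sum is at most $q\tau$. By Lemma C.3, this happens for at most $n\Lambda$ pairs of an agent and an epoch.

Sum over members and epochs, use $\tau\le2T/q^2$, and take expectations:
$$\mathrm{Reg}_T\le Cn\Big(\frac{\Lambda^2T}{\alpha q}+\frac{\Lambda^4q}{\alpha^3\eta}+\frac{\Lambda^5\eta\beta q^4T}{\alpha^4}\Big)+1.$$
With the stated $\eta$, each of the last two terms in the parentheses is at most $\Lambda^5\alpha^{-7/2}\sqrt{\beta q^5T}$. Since $\beta q^7\le T$, we have $\sqrt{\beta q^5T}\le T/q$. Finally, $T/q\le2\beta^{1/7}T^{6/7}$, which proves Theorem 3. ∎
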